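# Weighted Credit-Assignment CMAC Algorithm for Fast Learning at Every Load below the Capacity of Independent Hash Coding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Credit assignment was introduced into the cerebellar model articulation controller (CMAC) to accelerate learning and to reduce learning interference. This paper proves that it can do both when the activation counts are weighted. The main result concerns a hash-coded memory of $N$ cells in which each sample independently activates $g\ge3$ uniformly random cells, with $g$ fixed. At every fixed load below the storage capacity, with high probability, all bounded targets can be stored with weights bounded independently of $N$. Moreover, one target-independent credit matrix makes cyclic learning converge at a geometric rate independent of $N$, for all presentation orders. At a fixed learning rate and positive load, no fixed credit depending only on a cell's plain activation count achieves this. A second, online rule weights each activation by its error. If the data are representable with weights of known bounded size, its total squared error on every region of the memory is within a logarithmic factor of the worst-case optimum for that region trained alone, for any sample sequence.

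**Key words:** cerebellar model articulation controller; credit assignment; learning interference; hash coding; sparse random matrix

## Introduction

The CMAC of Albus [1] stores a function in a table. Each input addresses a few cells, usually through hash coding, and only these cells are corrected. Wong and Sideris [2] identified its cyclic learning with the Gauss–Seidel iteration. Yao and Zhang [3] and Lin and Chiang [4] studied convergence for learning rates in $(0,2)$. These results do not determine how the number of cycles grows when the table becomes large or nearly full.

The main obstacle to fast learning is interference: correcting one sample spoils others that share its cells. Thompson and Kwon [5] avoided it by choosing inputs with disjoint receptive fields. Su et al. [6] proposed the credit-assignment CMAC (CA-CMAC), in which a cell's share of the correction decreases with its activation count. Zhang et al. [7] introduced the credit matrix and the credit correlation matrix, and identified CA-CMAC with fixed credits with successive over-relaxation. Their evidence for acceleration came from simulation, and their analysis excluded hash coding. This leaves open how much speed a credit matrix can provide and how much interference it can remove.

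Independent hash coding gives a random matrix with $g$ ones per column. Its full-rank threshold is the XORSAT threshold, determined by Dubois and Mandler [8], Pittel and Sorkin [9], and Dietzfelbinger et al. [10]. Coja-Oghlan et al. [11] treated more general degrees and fields. Full rank, however, gives no useful bound on the weights or on the learning time. Elimination by peeling works only at lower loads [12], unless the hash distribution is changed [13]. Bounds on the smallest singular value are known when all cells have the same degree [14,15] or when the degrees grow [16]. Berinde et al. [17] obtained $\ell_1$ bounds for sufficiently sparse vectors. To our knowledge, no size-independent conditioning result was known for independent columns of constant weight up to the rank threshold.

For interference, the classical worst-case bounds [18] control the error summed over all samples, as do the regret bounds for coordinate-wise learning rates [19]. They allow that error to concentrate on one input. Guarantees on prescribed subsequences can be obtained by keeping a learner for each subsequence [21], but a memory of $N$ cells has $2^N$ regions.

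In this paper, we keep the inverse-count form of the credit and change what is counted.

1. If all bounded targets can be stored with bounded weights, then suitable weighted counts make the credit correlation matrix well conditioned (Theorem 1). Size-independent convergence follows, without and with noise (Theorems 2 and 3).
2. If the data are representable, up to a known tolerance, with weights of known bounded size, then online error-weighted counts limit interference to a logarithmic factor on all regions at once (Theorem 4).
3. For fixed $g\ge3$, an independently hash-coded memory has the bounded-weight property at every load below its capacity (Theorem 5, the main result). The threshold for fast learning therefore equals the threshold for storage.

Finally, two examples show that plain counts do not give these guarantees.

## 1 Weighted Credit-Assignment CMAC Algorithm

The memory has $N$ cells and a weight vector $W=(w_j)$, initially zero. Sample $k$ activates a set $C_k$ of $g$ cells, with indicator vector $A_k$. Its output is $A_k^{T}W$ and its target is $Y_k$. For a training set of $n$ samples, put $A=[A_1,\dots,A_n]$ and $Y=(Y_1,\dots,Y_n)^T$.

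Cell $j$ has a count $f_j>0$ and credit $1/f_j$. When sample $k$ is presented with error $r_k=Y_k-A_k^TW$, the rule of Ref. [7] is

$$w_j\leftarrow w_j+\frac{\beta r_k}{g_kf_j}\quad(j\in C_k),\qquad g_k=\sum_{j\in C_k}\frac1{f_j},\tag{1}$$

where $\beta$ is the learning rate. Equal counts give the conventional CMAC. The *plain count* of a cell is the number of training samples that activate it. We use two other kinds of counts.

**Fixed weighted counts.** Give sample $k$ a mass $m_k\ge1$, and apply Eq. (1) with

$$f_j=\sum_{k:\,j\in C_k}m_k.\tag{2}$$

Cells that no sample activates are ignored.

**Error-weighted counts.** This online rule has a weight bound $B$ and a tolerance $\eta\ge0$. All counts start at 1. For the presented sample, let $e=Y_k-A_k^TW$, and let

$$r=\operatorname{sgn}(e)\max(|e|-\eta,0)$$

be the error in excess of the tolerance. Nothing changes if $r=0$. Otherwise, for $j\in C_k$,

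$$w_j\leftarrow\operatorname{sat}(w_j+z/f_j),\qquad\text{then}\qquad f_j\leftarrow f_j+\frac{zr}{8gB^2}.\tag{3}$$

Here sat truncates to $[-B,B]$, and the scalar $z$ is chosen so that the output changes by $r/2$. Without saturation, $z=r/(2g_k)$ and the weight update is Eq. (1) with $\beta=1/2$. In general $z$ is found by sorting $g$ breakpoints. The rule keeps two numbers per cell and touches only the activated cells.

We also need a measure of how hard a training set is to store. The *storage constant* $B(A)$ is the least $B$ such that every $Y$ has a solution of $A^TW=Y$ with $\|W\|_\infty\le B\|Y\|_\infty$. It is infinite if some target cannot be stored. Comparing the support functions of $[-1,1]^n$ and $A^T[-B,B]^N$ gives

$$B(A)\le B\iff \|x\|_1\le B\|Ax\|_1\ \text{ for all }x\in\mathbb R^n.\tag{4}$$

## 2 The Convergence Property of Weighted CA-CMAC

As in Ref. [7], let $F=\operatorname{diag}(1/f_j)$ be the credit matrix and $D=A^TFA$ the credit correlation matrix. The diagonal part of $D$ is $G=\operatorname{diag}(g_k)$. Put $M=\operatorname{diag}(m_k)$.

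**Theorem 1** Suppose $B(A)\le B$, and let $\lambda=1/(2gB^2)$. There are masses $m_k\ge1$ with $\sum_km_k=2n$, depending only on $A$, such that the counts (2) satisfy

$$\lambda M^{-1}\preceq D\preceq gM^{-1}.\tag{5}$$

**Proof** We may take $B=B(A)$. Let $b_j^T$ be row $j$ of $A$. For any masses, the Cauchy–Schwarz inequality gives

$$(b_j^Tx)^2\le f_j\sum_{k:\,j\in C_k}x_k^2/m_k.$$

Dividing by $f_j$ and summing over $j$ proves the upper bound.

For the lower bound, let $\mathcal X$ be the compact convex set of positive semidefinite $n\times n$ matrices of trace 1. For $X\in\mathcal X$, define

$$s_k=\sqrt{X_{kk}},\qquad s=\sum_ks_k,\qquad m_k=1+ns_k/s.$$

These masses sum to $2n$, so $\sum_jf_j=2gn$. Let $Q(X)=D-\lambda M^{-1}$ be formed with them. The map $Q$ is continuous.

Apply Eq. (4) to a centered Gaussian vector with covariance $X$ and take expectations. The factor $\sqrt{2/\pi}$ cancels, leaving $s\le B\sum_j(b_j^TXb_j)^{1/2}$. By Cauchy–Schwarz,

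$$\operatorname{tr}(DX)=\sum_j\frac{b_j^TXb_j}{f_j}\ge\frac{s^2}{2gnB^2}=\frac{\lambda s^2}{n}.$$

Also $\operatorname{tr}(M^{-1}X)=\sum_ks_k^2/m_k\le s^2/n$. Hence $\operatorname{tr}(Q(X)X)\ge0$ for all $X\in\mathcal X$.

Let $\Pi$ be the nearest-point projection onto $\mathcal X$ in the Frobenius norm. By Brouwer's theorem, the map $X\mapsto\Pi(X-Q(X))$ has a fixed point $X_0$. The projection inequality gives

$$\operatorname{tr}(Q(X_0)Z)\ge\operatorname{tr}(Q(X_0)X_0)\ge0\qquad\text{for all }Z\in\mathcal X.$$

Thus $Q(X_0)\succeq0$, and the masses of $X_0$ satisfy Eq. (5). ∎

For square matrices, bounds of this kind go back to Bauer's optimal scaling [22], and the idea is related to changes of density [23]. The argument above needs no linear inverse, which matters because Eq. (4) does not supply one of bounded norm.

Theorems 2 and 3 use only Eq. (5), $m_k\ge1$, and $\sum_km_k\le2n$. These are semidefinite constraints on $F$ and $M^{-1}$, so a suitable credit matrix can be computed by convex programming.

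### 2.1 Learning convergence without noise

A cycle presents every sample once. The order is arbitrary and may change between cycles. Let $\mathrm{MSE}_t=\|Y-A^TW\|_2^2/n$ after $t$ cycles, and put $K=(2gB)^4$.

**Theorem 2** Suppose $B(A)\le B$ and $0<\beta<2$. With the counts of Theorem 1, rule (1) satisfies, for every target,

$$\mathrm{MSE}_t\le\sqrt K\,\|Y\|_\infty^2\left(1-\frac{\beta(2-\beta)}K\right)^t.$$

**Proof** We use a standard one-cycle estimate for Kaczmarz-type methods; compare Ref. [24]. Let $W^*=FAD^{-1}Y$, $\rho=Y-A^TW$, and $\|v\|_f^2=\sum_jf_jv_j^2$. Since $W$ stays in the range of $FA$,

$$V:=\|W-W^*\|_f^2=\rho^TD^{-1}\rho.$$

Equation (5) and $m_k\ge1$ give

$$\|\rho\|_2^2/g\le V\le\rho^TM\rho/\lambda.\tag{6}$$

Presenting sample $k$ multiplies $W-W^*$ by $I-\beta P_k$, where $P_k=FA_kA_k^T/g_k$ is an orthogonal projection for $\|\cdot\|_f$. This lowers $V$ by $\beta(2-\beta)r_k^2/g_k$.

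Number the samples in the order of the current cycle. Let $L$ be the strictly lower triangular part of $D$, and let $z_k=r_k/g_k$. If $\rho$ and $V$ refer to the start of the cycle and $V'$ to its end, then

$$\rho=(G+\beta L)z,\qquad V-V'=\beta(2-\beta)\,z^TGz.\tag{7}$$

The matrix $M^{1/2}(G+\beta L)M^{1/2}$ lies entrywise between $0$ and $2M^{1/2}DM^{1/2}$, so its spectral norm is at most $2g$. The diagonal of Eq. (5) gives $g_k\ge\lambda/m_k$. Therefore

$$V\le\frac{\|M^{1/2}\rho\|_2^2}{\lambda}\le\frac{4g^2}{\lambda}\sum_k\frac{z_k^2}{m_k}\le\frac{4g^2}{\lambda^2}z^TGz=K\,z^TGz.$$

Thus

$$V'\le\bigl(1-\beta(2-\beta)/K\bigr)V.\tag{8}$$

By Eq. (6), initially $V\le2n\|Y\|_\infty^2/\lambda$, and always $\mathrm{MSE}\le gV/n$. Since $2g/\lambda=\sqrt K$, the theorem follows. ∎

### 2.2 Learning convergence with noise

Suppose that each presentation adds to the target an independent noise term with mean zero and variance at most $\sigma^2$. The orders are fixed in advance, and the MSE is measured against the noiseless targets.

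**Theorem 3** Suppose $B(A)\le B$. With the counts of Theorem 1 and the learning rate $\beta_t=2K/(t+2K)$ in cycle $t$,

$$\mathbb E\,\mathrm{MSE}_t\le\sqrt K\,\frac{2K\|Y\|_\infty^2+4K^2\sigma^2}{t+2K}.$$

**Proof** A noise term $\nu$ at sample $k$ adds to $W$ a vector of squared $f$-norm $\beta_t^2\nu^2/g_k$. Later steps do not increase this norm, and the cross terms have mean zero. Moreover, $\sum_k1/g_k\le2n/\lambda$.

Put $u_t=\lambda\,\mathbb EV_t/(2n)$. Since $\beta_t\le1$, Eq. (8) gives

$$u_t\le(1-\beta_t/K)u_{t-1}+\beta_t^2\sigma^2,\qquad u_0\le\|Y\|_\infty^2.$$

Let $c=2K\|Y\|_\infty^2+4K^2\sigma^2$ and $p=t+2K$. If $u_{t-1}\le c/(p-1)$, then

$$u_t\le\frac{c(p-2)}{p(p-1)}+\frac c{p^2}\le\frac cp.$$

Induction and $\mathbb E\,\mathrm{MSE}_t\le\sqrt K\,u_t$ finish the proof. ∎

### 2.3 Learning interference in an arbitrary sample sequence

We now consider the online rule (3). Index the presentations by $t$. Inputs may be repeated, may overlap in any way, and may be chosen adaptively. Let $r_t$ be the excess error and $\Delta_{t,j}$ the change of $w_j$ at presentation $t$.

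**Theorem 4** Suppose that some $W^*$ with $\|W^*\|_\infty\le B$ satisfies $|Y_t-A_t^TW^*|\le\eta$ for all $t$. Then rule (3) is well defined and, simultaneously for all nonempty sets $J$ of cells,

$$\sum_{t:\,C_t\subseteq J}r_t^2\le20\,gB^2|J|\ln\left(1+\frac N{4|J|}\right).\tag{9}$$

In particular, the total squared excess error on any one input is at most $20g^2B^2\ln(1+N/(4g))$.

For comparison, take $\eta=0$ and train any learner on $J$ alone. Disjoint samples with independent random targets $\pm gB$ force an expected total squared error of at least $\lfloor|J|/g\rfloor g^2B^2$. This is at least $gB^2|J|/2$ when $|J|\ge g$. Thus, in the worst case, all learning outside $J$ costs at most a logarithmic factor.

To prove Theorem 4, we first bound the movement of the weights.

**Lemma 1** Under the assumptions of Theorem 4, rule (3) is well defined and

$$\sum_{j\in J}\sum_t|r_t||\Delta_{t,j}|\le10\,gB^2|J|\ln\left(1+\frac N{4|J|}\right).$$

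**Proof** Consider one presentation, with activation vector $a$ and $r\ne0$. The number $a^TW+r$ lies between $a^TW$ and $a^TW^*$. Hence $|r|\le2gB$, and a suitable $z$ exists by continuity. It has the sign of $r$.

Let $V=\sum_jf_j(w_j-w_j^*)^2$. For an activated cell, the new weight $w_j'$ minimizes $f_j(u-w_j)^2/2-zu$ over $|u|\le B$. Therefore $(f_j\Delta_j-z)(w_j^*-w_j')\ge0$, and

$$f_j\bigl[(w_j-w_j^*)^2-(w_j'-w_j^*)^2\bigr]=f_j\Delta_j^2+2f_j\Delta_j(w_j^*-w_j')\ge2z(w_j^*-w_j').$$

Summing, the weight update lowers $V$ by at least $2z(a^TW^*-a^TW-r/2)\ge zr$. The count update raises $V$ by at most $4gB^2\cdot zr/(8gB^2)=zr/2$. Initially $V\le NB^2$, so $\sum_tz_tr_t\le2NB^2$. Consequently, at all times,

$$\sum_j(f_j-1)\le N/4.\tag{10}$$

Next, $|\Delta_j|\le|z|/f_j$. So each update multiplies $f_j$ by at least $1+x$, where

$$x=\frac{|r||\Delta_j|}{8gB^2}\le\frac12.$$

Since $\ln(1+x)\ge4x/5$ on $[0,1/2]$, we have at all times

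$$\sum_t|r_t||\Delta_{t,j}|\le10gB^2\ln f_j,$$

where the sum is over the presentations so far. Sum over $j\in J$, and use Eq. (10) and the concavity of the logarithm. ∎

**Proof of Theorem 4** If $C_t\subseteq J$, then $\sum_{j\in J}|\Delta_{t,j}|=|r_t|/2$. Apply Lemma 1. ∎

Raising a coordinate's scale multiplicatively with its movement is a device of Ene et al. [20], and the tolerance is used as in passive-aggressive learning [25]. The additional ingredient here is Eq. (10). It holds however long the sequence is, and it turns a global estimate into a bound for each cell.

Lemma 1 also gives a cyclic learning procedure that needs no precomputed credit.

**Corollary 1** Suppose $B(A)\le B$, $\|Y\|_\infty\le1$, and $0<\varepsilon<1$. With averaging and restarts, rule (3) makes the error of every sample at most $\varepsilon$ within

$$\left\lceil160g^2B^2\ln\left(1+\frac N{4g}\right)\right\rceil\left\lceil\log_2\frac1\varepsilon\right\rceil$$

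cycles, for any presentation orders.

**Proof** Let $T$ be the first factor. Run $T$ cycles with $\eta=0$, skipping each presentation with $|r|\le1/4$. By Lemma 1, the total movement of the weights in $C_k$ is at most $40g^2B^2\ln(1+N/(4g))\le T/4$.

Put $h_k(W)=\max(|Y_k-A_k^TW|-1/4,0)$. Just after a skipped presentation of sample $k$, we have $h_k=0$. Just after an executed one, $h_k\le|r|/2$, which is the movement in that step. So at the end of each cycle, $h_k$ is at most the movement in $C_k$ during that cycle.

By convexity, the average $\overline W$ of the $T$ end-of-cycle vectors has $h_k(\overline W)\le1/4$. Thus $\|Y-A^T\overline W\|_\infty\le1/2$. Store $\overline W$, reset the weights and counts, and repeat with the doubled residual as target. The stored vectors are added with factors $1,1/2,1/4,\dots$, and each stage halves the error bound. ∎

Given $B$, batch methods for $\ell_\infty$ regression also achieve nearly linear running time [26]. Corollary 1 does so with single-sample CMAC updates.

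### 2.4 Learning convergence with hash coding

*Independent hash coding* means that $C_1,\dots,C_n$ are independent, uniformly random $g$-subsets of the $N$ cells. It is the ideal hashing model for inputs with disjoint receptive fields. We fix $g\ge3$ and write w.h.p. for "with probability tending to 1 as $N\to\infty$". Define

$$\alpha_g=\frac{\xi}{g(1-e^{-\xi})^{g-1}},\qquad\text{where }\xi>0\text{ solves }\ \frac{\xi(e^\xi-1)}{e^\xi-1-\xi}=g.$$

Then $\alpha_3\approx0.918$, while peeling stops at about $0.818$. As $g$ grows, $\alpha_g$ tends to 1 and the peeling threshold tends to 0.

**Theorem 5** Fix $g\ge3$ and $0<\alpha<\alpha_g$. There is a constant $B=B(g,\alpha)$ such that, under independent hash coding with $n\le\alpha N$, the following hold w.h.p.

a) $B(A)\le B$. Equivalently, $\|Ax\|_1\ge\|x\|_1/B$ for all $x\in\mathbb R^n$.

b) There are fixed weighted counts for which Theorems 2 and 3 hold with $K$ independent of $N$. In particular, for fixed $\beta\in(0,2)$ and $0<\varepsilon\le1/2$, every noiseless target with $\|Y\|_\infty\le1$ is learned to maximum error $\varepsilon$ in $O(\log(N/\varepsilon))$ cycles, for any orders.

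c) The procedure of Corollary 1 reaches the same accuracy in $O(\log N\log(1/\varepsilon))$ cycles.

Conversely, if $n/N$ tends to a limit above $\alpha_g$, then w.h.p. almost every target cannot be stored.

We need four lemmas. The first is known.

**Lemma 2** Under independent hash coding, suppose $n/N\to\alpha$. If $\alpha<\alpha_g$, then w.h.p. $A$ has full column rank over $\mathbb R$. If $\alpha>\alpha_g$, then w.h.p. some set of samples activates fewer cells than it has members.

For the first statement, Theorem 16 of Ref. [9] says that $A^Tw=y$ over $\mathbb F_2$, with uniformly random $y$, is solvable w.h.p. Given $A$, the probability of solvability is $2^{\operatorname{rank}A-n}$. So w.h.p. $A$ has an odd, hence nonzero, $n\times n$ minor. The second statement is the threshold theorem for cuckoo hashing [10], combined with Hall's theorem.

**Lemma 3** There is $\delta=\delta(g)>0$ such that, under independent hash coding with $n\le N$, w.h.p. every set of $s\le\delta N$ samples activates at least $(g-5/4)s$ cells.

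**Proof** Reveal the $gs$ cells of a given set of samples one at a time. For $N\ge2g$, each repeats an earlier cell with conditional probability at most $2gs/N$. Failure requires more than $5s/4$ repeats. When $2gs\le N$, the probability that some set of size $s$ fails is therefore at most

$$\left(\frac{eN}s\right)^s2^{gs}\left(\frac{2gs}N\right)^{5s/4}=\left[e\,2^g(2g)^{5/4}\left(\frac sN\right)^{1/4}\right]^s.$$

Choose $\delta\le1/(2g)$ so that the bracket is at most $1/2$ for $s\le\delta N$. Each term is then at most $2^{-s}$ and tends to 0 for fixed $s$. Hence the sum tends to 0. ∎

The next lemma is the argument of Berinde et al. [17].

**Lemma 4** If every set of $s\le s_0$ samples activates at least $(g-b)s$ cells, then $\|Ax\|_1\ge(g-2b)\|x\|_1$ for every $x$ with at most $s_0$ nonzero entries.

**Proof** Number the support so that $|x_1|\ge|x_2|\ge\cdots$. Let $\nu_k$ be the number of cells of $C_k$ that lie in $C_1\cup\dots\cup C_{k-1}$. At each cell, $|(Ax)_j|$ is at least the magnitude of its first term minus the magnitudes of the others. Hence $\|Ax\|_1\ge\sum_k(g-2\nu_k)|x_k|$. The partial sums satisfy $\nu_1+\dots+\nu_s\le bs$, so summation by parts gives $\sum_k\nu_k|x_k|\le b\|x\|_1$. ∎

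**Lemma 5** Let $n'\le N$ and $0<\kappa\le1$. If a subspace $E\subseteq\mathbb R^{n'}$ has dimension $d\le\kappa N$, then there are at most $(e/\kappa)^{\kappa N}$ sets of the form $\{k:v_k>1/2\}$ with $v\in E$.

**Proof** This is Dudley's argument [27]. Any $d+1$ coordinates satisfy a nontrivial relation $\sum c_kv_k=0$ on $E$. We may assume $\sum c_k\ge0$, so some $c_k$ is positive. Suppose that, among these coordinates, $v_k>1/2$ exactly when $c_k>0$. Then $\sum c_k(v_k-1/2)>0$, although this sum equals $-\sum c_k/2\le0$.

So the family shatters no set of $d+1$ indices. By the Sauer–Shelah lemma [28], it has at most $\sum_{i\le\kappa N}\binom Ni\le(e/\kappa)^{\kappa N}$ members. ∎

**Proof of Theorem 5** We realize the training set as a random part of a slightly larger one. In the larger set, the big entries of a nearly null vector can occupy only a few patterns. A random part is unlikely to contain almost all of any such pattern. The separation of sparse and spread vectors follows Ref. [29], and the determinant bound in Step 3 is Lück's [30].

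*Step 1: the larger training set.* Fix $\alpha'\in(\alpha,\alpha_g)$, and let $n'=\lfloor\alpha'N\rfloor\le N$. Let $A'$ be an independently hash-coded matrix with $n'$ columns. Let $U$ be a uniformly random $n$-subset of its column indices, independent of $A'$. The columns in $U$ have the distribution of $A$.

W.h.p. $A'$ has full column rank and the property in Lemma 3. Fix such an $A'$, so that only $U$ is random. Put $\gamma=(1-\alpha/\alpha')/2$. For large $N$, we have $1-n/n'\ge\gamma$.

Choose $\tau\in(0,\gamma\delta/16]$ so small that

$$\kappa:=\tau+\frac g{2\ln(1/\tau)}\le1,\qquad 3\kappa\ln\frac e\kappa\le\frac{\gamma\delta}{32}.\tag{11}$$

Set $B=(4g+2)/\tau^2$. By Eq. (4), if a) fails, then there is a vector $x\in\mathbb R^{n'}$, supported on $U$, with

$$\|x\|_1=(4g+2)N,\qquad\|A'x\|_1\le\tau^2N.\tag{12}$$

*Step 2: such a vector has many big entries.* Write $x=x'+x''$, where $x'$ keeps the $\lfloor\delta N\rfloor$ entries of largest magnitude (all entries, if there are fewer). Lemma 4 with $b=5/4$ gives $\|A'x'\|_1\ge\|x'\|_1/2$, because $g\ge3$. Also $\|A'x''\|_1\le g\|x''\|_1$. Thus

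$$\tau^2N\ge(2g+1)N-(g+\tfrac12)\|x''\|_1,$$

and so $\|x''\|_1\ge N$. Some entry of $x''$ therefore has magnitude at least 1. It follows that

$$|\{k:|x_k|\ge1\}|\ge\delta N.\tag{13}$$

*Step 3: a small family of patterns.* The matrix $H=A'^TA'$ is positive definite with integer entries, so $\det H\ge1$. Its trace is at most $gN$. Let $q$ be the number of its eigenvalues that are at most $\tau^2$. Bounding the logarithm of each other eigenvalue by the eigenvalue itself gives

$$0\le\ln\det H\le-2q\ln(1/\tau)+gN.$$

For a set $J$ of at most $\tau N$ cells, let $H_J$ be the Gram matrix of $A'$ after the rows in $J$ are deleted. Let $E_J$ be the span of the eigenvectors of $H_J$ with eigenvalue at most $\tau^2$. Since $H-H_J$ has rank at most $|J|$, interlacing gives

$$\dim E_J\le q+|J|\le\kappa N.$$

Let $\mathcal S$ be the family of all sets $\{k:|v_k|>1/2\}$ with $v\in E_J$ and $|J|\le\tau N$. There are at most $(e/\kappa)^{\kappa N}$ choices of $J$. Each set is the union of the two sets that Lemma 5 associates with $v$ and $-v$. By Eq. (11),

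$$|\mathcal S|\le(e/\kappa)^{3\kappa N}\le e^{\gamma\delta N/32}.\tag{14}$$

The family $\mathcal S$ does not depend on $U$.

*Step 4: a vector satisfying Eq. (12) gives a pattern almost inside $U$.* Take $J=\{j:|(A'x)_j|>\tau\}$. By Eq. (12), $|J|\le\tau N$ and

$$x^TH_Jx\le\tau\|A'x\|_1\le\tau^3N.$$

Write $x=v+u$ with $v\in E_J$ and $u\perp E_J$. Then $\tau^2\|u\|_2^2\le\tau^3N$, so at most $4\tau N$ indices have $|u_k|\ge1/2$.

Let $S=\{k:|v_k|>1/2\}$, which belongs to $\mathcal S$. Every index with $|x_k|\ge1$ and $|u_k|<1/2$ lies in $S$. Every index in $S\setminus U$ has $x_k=0$, and hence $|u_k|>1/2$. Using Eq. (13) and $\tau\le\gamma\delta/16$, we get

$$|S|\ge\delta N/2,\qquad|S\setminus U|\le\gamma\delta N/4.\tag{15}$$

*Step 5: the union bound.* For a fixed $S$ with $|S|\ge\delta N/2$, the variable $|S\setminus U|$ is hypergeometric with mean $\mu\ge\gamma\delta N/2$. Such a variable is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Ref. [31], Theorem 2.10). So Eq. (15) holds for this $S$ with probability at most $e^{-\gamma\delta N/16}$. By Eq. (14), it holds for some $S\in\mathcal S$ with probability at most $e^{-\gamma\delta N/32}$. This proves a).

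Part b) follows from Theorems 1–3, since the squared maximum error is at most $n\cdot\mathrm{MSE}_t$. Part c) follows from Corollary 1. Above $\alpha_g$, Lemma 2 shows that w.h.p. the storable targets form a proper subspace of $\mathbb R^n$. ∎

Adding rows to $A$ cannot increase $B(A)$, by Eq. (4). So a) and b) also cover overlapping receptive fields in the following design. Each sample has $g_0\ge3$ private cells, independently hashed into their own table at a fixed load below $\alpha_{g_0}$. Its other $g-g_0$ cells are stored outside that table and may be shared arbitrarily.

## 3 Examples

The following analytic examples compare the weighted rules with the conventional CMAC and with unweighted counts. We fix $g\ge3$.

**Example 1: learning interference**

Take $\beta=1$. A central sample activates cells $1,\dots,g$ and has target $g$. In each round, present the central sample. Then, for each $j\le g$, present a new sample with target 0 that activates cell $j$ and $g-1$ new cells. All the data are fitted by weight 1 on the central cells and $-1/(g-1)$ on the others, so we can take $B=1$.

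In the conventional CMAC, the central sample sets its weights to 1. The new samples then lower each of them to $1-1/g$. The central sample thus has error 1 in every round after the first. A round uses $g(g-1)$ new cells, so the total squared error on this one input is $\Omega(N)$.

Running activation counts behave no better in the worst case. Give each cell a companion sample with $g-1$ further new cells and target 0. This multiplies $N$ by $g$ and preserves $B=1$. Begin by presenting every companion $p$ times, which changes no weight. As $p\to\infty$, all shares in the subsequent finite sequence tend to $1/g$, so the total is again $\Omega(N)$.

On both sequences, Theorem 4 bounds the corresponding total for rule (3) by $O(\log N)$.

**Example 2: convergence speed**

Let the credit of a cell be any positive function $\varphi$ of its plain count. This includes the conventional CMAC and fixed inverse-count credit. Fix $\beta\in(0,2)$, and take integers $d>g$ and $R\ge1$.

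Start with one sample at level 0. For $\ell=0,\dots,R$, attach $d-1$ samples of level $\ell+1$ to each cell introduced at level $\ell$. Each new sample has $g-1$ new cells. In this tree, any $s$ samples activate at least $(g-1)s$ cells. Lemma 4 gives $B(A)\le1$, so Theorem 2 applies with $K=(2g)^4$.

For the credit $\varphi$, we use the tree vector of Ref. [15]. Put $x_k=(1-d)^{-\ell}$ at level $\ell\le R$, and $x_k=0$ elsewhere. Then $Ax$ vanishes except at the $g(g-1)^R(d-1)^R$ cells introduced at level $R$. All cells touched by $x$ have plain count $d$. Hence

$$x^TDx=g\varphi(d)\,\theta,\qquad x^TGx\ge g\varphi(d),\qquad\theta:=\left(\frac{g-1}{d-1}\right)^R.$$

So $Dv=\mu Gv$ for some $v\ne0$ and $0<\mu\le\theta$. Start a cycle with residual $\rho=Dv$. In the notation of Theorem 2, $\rho^TG^{-1}\rho=\mu V$. Equation (7), which holds for any fixed credit, gives

$$z^T\rho=(1-\tfrac\beta2)z^TGz+\tfrac\beta2z^TDz\ge(1-\tfrac\beta2)z^TGz.$$

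By Cauchy–Schwarz, $z^TGz\le4\mu V/(2-\beta)^2$. Therefore, in every order,

$$V'\ge\left(1-\frac{4\beta\theta}{2-\beta}\right)V.\tag{16}$$

Reversing the order replaces the cycle operator by its adjoint. Alternate an order with its reverse, and choose the target so that the initial error is a top singular vector of the cycle operator on the range of $FA$. Then Eq. (16) holds in every cycle.

For fixed $R$ and $d\to\infty$, we have $n=\Theta(d^{R+1})$ and $\theta=O(n^{-R/(R+1)})$. Thus, for any $\epsilon>0$, plain counts can need $n^{1-\epsilon}$ cycles per constant-factor reduction of $V$, while weighted counts need $O(1)$.

The same obstruction occurs under independent hash coding with $n/N\to\alpha\in(0,\alpha_g)$. Take $d=2g-1$ and fix $R$. The number $Z$ of connected components isomorphic to the tree satisfies $\mathbb EZ=\Theta(N)$ and $\mathbb EZ(Z-1)\sim(\mathbb EZ)^2$, by the usual count of tree components. So the tree occurs w.h.p., and Eq. (16) holds with $\theta=2^{-R}$. Since $R$ is arbitrary, no credit of this form has the size-independent rate of Theorem 5 b) for all orders.

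## 4 Conclusions

Weighting the activation counts gives provable forms of both intended benefits of credit assignment. Under independent hash coding with fixed $g\ge3$, the same load $\alpha_g$ is the threshold for storing all targets, for storing them with bounded weights, and for learning them at a size-independent rate. For data representable with weights of known bounded size, error-weighted counts limit interference to a logarithmic factor in every region and every order.

Three questions remain. The constant $B(g,\alpha)$ from the proof is very large, and its true growth near capacity is unknown. Theorem 5 does not cover overlapping receptive fields hashed into one common table. Finally, we do not know whether a rule that touches only the activated cells can avoid the logarithm in Theorem 4.
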